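\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ob}[1]{\overline{\mathbf{#1}}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\oSig}{\overline{\bm{\Sigma}}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\xhh}{\hat{\hat{\mathbf{x}}}}
\newcommand{\xt}{\widetilde{\mathbf{x}}}
\newcommand{\Ft}{\widetilde{\mathbf{F}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Stability for the\\ Inverse Unscented Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse unscented Kalman filter (I-UKF) lets a tracked `defender' estimate what an `attacker' running a UKF believes about it. Singh, Mishra and Chattopadhyay showed that the I-UKF's error is exponentially bounded in mean square under eight conditions. Most of their proof is spent on differentiating a complete UKF step, including its Cholesky factor and gain. We give a short proof that involves no such computation. The assumed covariance bounds force the products of the error transition matrices to decay geometrically on each sample path, and the theorem follows by summing a geometric series. Only three of the eight conditions are used. In particular, the system functions need not be bounded. The original theorem also asserts boundedness with probability one. We show by an example satisfying all eight conditions that this assertion is false if it means a finite supremum over time, and we prove the sharp statement that replaces it.
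\end{abstract}

\section{Introduction}
A target that wishes to anticipate a cognitive radar must know where the radar believes it to be. Inverse filtering \cite{krishnamurthy} treats this as an estimation problem. An \textit{attacker} tracks a \textit{defender} with a forward filter and acts on the result. The defender sees those actions in noise and reconstructs the attacker's estimate with a second filter. For an attacker that uses the unscented Kalman filter (UKF) \cite{julier}, Singh, Mishra and Chattopadhyay \cite{iukf} constructed the inverse UKF (I-UKF). Their main guarantee, \cite[Theorem~2]{iukf}, is its stochastic stability.

The state transition of the I-UKF is an entire step of the forward UKF, which makes its Jacobian laborious to estimate. In this paper, we show that the estimate is unnecessary.

\subsection{Prior Art}
Deyst and Price \cite{deyst} proved stability of the linear Kalman filter by using the inverse covariance as a Lyapunov matrix. Reif \textit{et al.} \cite{reif} treated the extended Kalman filter (EKF) with a stochastic Lyapunov lemma. Xiong \textit{et al.} \cite{xiong} brought this method to the UKF by absorbing the linearization errors into unknown matrices. Hypotheses on such matrices are hard to check in advance. Karvonen \textit{et al.} \cite{karvonen} discuss this limitation and give verifiable conditions for forward filters with linear measurements.

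The I-UKF theorem is formulated with unknown matrices. It was announced in \cite{cdc}, proved in \cite{iukf}, and appears again in the thesis \cite[Theorem~5.2 and Appendix~C]{thesis}. The proof in \cite[Appendix~A]{iukf} takes five lemmas and six claims. It extends an EKF argument from \cite{iekf} to non-additive noise, bounds the derivatives of the sigma points, covariances, Cholesky factor and gain, compares two Taylor expansions, and concludes with the lemma of \cite{reif}. We know of no shorter proof in the literature.

Two of our ingredients are borrowed. The elementary bound on the gain, and its use to invert the measurement-update matrix, appear in \cite{iekf,iukf}. Iterating a covariance inequality to bound a matrix product is the classical Lyapunov argument in matrix form; see Majda and Tong \cite[Corollary~2.4]{majda} for a version with random coefficients. Our observation is that these two facts together already control the I-UKF's error.

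\subsection{Our contributions}
\noindent\textbf{1) A direct proof.} We derive the mean-squared bound of \cite[Theorem~2]{iukf}, with explicit constants, from a single pathwise inequality. The proof invokes no earlier stability result and uses neither differentiation nor conditional expectations.\\
\textbf{2) Fewer conditions.} Of the conditions \textbf{C1}--\textbf{C8} in \cite{iukf}, we need only \textbf{C1}, \textbf{C4} and \textbf{C8}. This removes all non-singularity assumptions on Jacobians. It also removes the boundedness of the system functions, which excludes even linear models.\\
\textbf{3) The almost sure assertion.} We show that \textbf{C1}--\textbf{C8} do not imply bounded sample paths. We characterize the paths that are bounded, and prove that the error is bounded in probability and is almost surely $O(\sqrt{\log k})$. This rate is attained.

Sections~\ref{sec:model} and \ref{sec:filters} recall the model and the filters. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:summary} summarizes them. The proofs are in the appendices.

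We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The symbol $\preceq$ is the positive semidefinite order, $\m I$ is the identity, and $\sqrt{\m P}$ is the Cholesky factor of $\m P$. Barred matrices belong to the inverse filter.

\section{System Model}\label{sec:model}
The defender's state $\m x_k\in\mathbb R^{n_x}$, the attacker's measurement $\m y_k\in\mathbb R^{n_y}$ and the defender's measurement $\m a_k\in\mathbb R^{n_a}$ obey
\begin{gather*}
\m x_{k+1}=f(\m x_k)+\m w_k,\\
\m y_k=h(\m x_k)+\m v_k,\qquad \m a_k=g(\xh_k)+\bm\epsilon_k,
\end{gather*}
where $\xh_k$ is the attacker's estimate of $\m x_k$. The noises $\m w_k$ ($k\geq0$) and $\m v_k,\bm\epsilon_k$ ($k\geq1$) are centered Gaussian vectors with covariances $\m Q_k$, $\m R_k$ and $\ob R_k$. They are independent of each other and of the initial values. The defender knows the model and its own state, and forms an estimate $\xhh_k$ of $\xh_k$.

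\section{Inverse UKF}\label{sec:filters}
Let $\m z\in\mathbb R^n$, $\m P\succeq\m0$ and $\kappa>-n$. The sigma points of $(\m z,\m P)$ are $\m z$, with weight $\kappa/(n+\kappa)$, and $\m z$ plus or minus each column of $\sqrt{(n+\kappa)\m P}$, with weights $1/(2(n+\kappa))$. In this section, means and covariances of sigma points and of their images are taken with these weights.

\subsection{Forward UKF}
Apply $f$ to the sigma points of $(\xh_{k-1},\Sig_{k-1})$. The mean of the images is $\xh_{k|k-1}$, and their covariance plus $\m Q_{k-1}$ is $\Sig_{k|k-1}$. Next, apply $h$ to the sigma points of $(\xh_{k|k-1},\Sig_{k|k-1})$. The mean of these images is $\hat{\m y}_{k|k-1}$, their covariance plus $\m R_k$ is $\Sig^y_k$, and the cross-covariance of points and images is $\Sig^{xy}_k$. With $\m K_k=\Sig^{xy}_k(\Sig^y_k)^{-1}$, the update is
\begin{align*}
\xh_k&=\xh_{k|k-1}+\m K_k(\m y_k-\hat{\m y}_{k|k-1}),\\
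\Sig_k&=\Sig_{k|k-1}-\m K_k\Sig^y_k\m K_k^T.
\end{align*}
Since $\m y_k=h(\m x_k)+\m v_k$, this step defines a map $\widetilde f$ with $\xh_k=\widetilde f(\xh_{k-1},\Sig_{k-1},\m x_k,\m v_k)$.

\subsection{I-UKF}
The defender keeps a substitute $\Sig^*_{k-1}$ for $\Sig_{k-1}$. With its own parameter $\overline\kappa$, it forms the sigma points of the mean $(\xhh_{k-1},\m0)$ and covariance $\mathrm{diag}(\oSig_{k-1},\m R_k)$, and applies $(\m x,\m v)\mapsto\widetilde f(\m x,\Sig^*_{k-1},\m x_k,\m v)$ to them. The images have mean $\xhh_{k|k-1}$ and covariance $\oSig_{k|k-1}$. The forward covariance updates produced along the way are averaged to give $\Sig^*_k$.

Applying $g$ to these images gives the mean $\hat{\m a}_{k|k-1}$, the covariance $\oSig^a_k$ (with $\ob R_k$ added) and the cross-covariance $\oSig^{xa}_k$. With $\ob K_k=\oSig^{xa}_k(\oSig^a_k)^{-1}$, the update is
\begin{align}
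\xhh_k&=\xhh_{k|k-1}+\ob K_k(\m a_k-\hat{\m a}_{k|k-1}),\label{eq:update}\\
\oSig_k&=\oSig_{k|k-1}-\ob K_k\oSig^a_k\ob K_k^T.\nonumber
\end{align}
No measurement is taken at time $0$. We therefore set $\m K_0=\m0$, $\ob K_0=\m0$, $\Sig_{0|-1}=\Sig_0$ and $\oSig_{0|-1}=\oSig_0$. (The stability proof is the same if the filters do make an update at time $0$.)

\section{Performance Analyses}\label{sec:analysis}
Our object is the error $\m e_k\doteq\xh_k-\xhh_k$, and the notion of stability is the following.

\begin{definition}[Exponential mean-squared boundedness \cite{reif}]\label{def:ms}
A process $\{\bm\zeta_k\}_{k\geq0}$ is exponentially bounded in mean square if, for some $\eta,\nu>0$ and $\lambda\in(0,1)$, we have $\E\|\bm\zeta_k\|^2\leq\eta\lambda^k\,\E\|\bm\zeta_0\|^2+\nu$ for all $k\geq0$.
\end{definition}

We first recall the unknown matrices of \cite[Section~V-A and Appendix~A]{iukf}. The identities \eqref{eq:f1}--\eqref{eq:i5} below define the quantities that the stability conditions bound. As in \cite{iukf}, imposing a condition means assuming that these identities hold with matrices that satisfy it. The matrices are random, the constants are deterministic, and each condition holds almost surely at every time at which its terms are defined.

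\subsection{Forward UKF}
Put $\xt_k=\m x_k-\xh_k$ and $\xt_{k|k-1}=\m x_k-\xh_{k|k-1}$. Let $\m F_k$ be the Jacobian of $f$ at $\xh_k$, and $\m H_k$ that of $h$ at $\xh_{k|k-1}$. The diagonal matrices $\m U^x_k,\m U^y_k$ and the matrices $\m U^{xy}_k,\hat{\m Q}_k,\hat{\m R}_k$ satisfy
\begin{align}
\xt_{k+1|k}&=\m U^x_k\m F_k\xt_k+\m w_k,\label{eq:f1}\\
\m y_k-\hat{\m y}_{k|k-1}&=\m U^y_k\m H_k\xt_{k|k-1}+\m v_k,\label{eq:f2}\\
\Sig_{k+1|k}&=\m B_k\Sig_{k|k-1}\m B_k^T+\hat{\m Q}_k,\label{eq:f3}\\
\Sig^y_k&=\m U^y_k\m H_k\Sig_{k|k-1}\m H_k^T\m U^y_k+\hat{\m R}_k,\label{eq:f4}\\
\Sig^{xy}_k&=\Sig_{k|k-1}\m U^{xy}_k\m H_k^T\m U^y_k,\label{eq:f5}
\end{align}
where $\m B_k=\m U^x_k\m F_k(\m I-\m K_k\m U^y_k\m H_k)$. If $n_x<n_y$, the factor $\m U^{xy}_k$ stands last in \eqref{eq:f5}. In \cite{iukf}, $\hat{\m Q}_k$ and $\hat{\m R}_k$ are written as sums of noise and correction terms, but only the sums enter the conditions. These are as follows, with all constants positive.

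\smallskip\noindent
\textbf{C1.} $\|\m F_k\|\leq\bar f$, $\|\m H_k\|\leq\bar h$, $\|\m U^x_k\|\leq\bar\alpha$, $\|\m U^y_k\|\leq\bar\beta$, $\|\m U^{xy}_k\|\leq\bar\gamma$, $\m Q_k\preceq\bar q\m I$, $\m R_k\preceq\bar r\m I$, $\hat{\m Q}_k\succeq\hat q\m I$, $\hat{\m R}_k\succeq\hat r\m I$ and $\underline\sigma\m I\preceq\Sig_{k|k-1}\preceq\bar\sigma\m I$.\\
\textbf{C2.} $\m U^x_k$ and $\m F_k$ are invertible.\\
\textbf{C3.} $\bar\sigma\bar\gamma\bar h^2\bar\beta^2<\hat r$.

\subsection{I-UKF}
Put $\m e_{k|k-1}=\xh_k-\xhh_{k|k-1}$. Let $\Ft_k$ be the Jacobian of $\widetilde f(\cdot,\Sig_k,\m x_{k+1},\m0)$ at $\xhh_k$, and $\m G_k$ that of $g$ at $\xhh_{k|k-1}$. The corresponding identities, with $\ob U^a_k$ diagonal, are
\begin{align}
\m e_{k+1|k}&=\ob U^x_k\Ft_k\m e_k+\m K_{k+1}\m v_{k+1},\label{eq:i1}\\
\m a_k-\hat{\m a}_{k|k-1}&=\ob U^a_k\m G_k\m e_{k|k-1}+\bm\epsilon_k,\label{eq:i2}\\
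\oSig_{k+1|k}&=\m A_k\oSig_{k|k-1}\m A_k^T+\hat{\ob Q}_k,\label{eq:i3}\\
\oSig^a_k&=\ob U^a_k\m G_k\oSig_{k|k-1}\m G_k^T\ob U^a_k+\hat{\ob R}_k,\label{eq:i4}\\
\oSig^{xa}_k&=\oSig_{k|k-1}\ob U^{xa}_k\m G_k^T\ob U^a_k,\label{eq:i5}
\end{align}
where
\begin{equation}
\m L_k\doteq\m I-\ob K_k\ob U^a_k\m G_k,\qquad
\m A_k\doteq\ob U^x_k\Ft_k\m L_k.\label{eq:LA}
\end{equation}
If $n_x<n_a$, the factor $\ob U^{xa}_k$ stands last in \eqref{eq:i5}. The remaining conditions of \cite{iukf}, again with positive constants in \textbf{C4}, are the following.

\smallskip\noindent
\textbf{C4.} $\|\m G_k\|\leq\bar g$, $\|\ob U^a_k\|\leq\bar c$, $\|\ob U^{xa}_k\|\leq\bar d$, $\ob R_k\preceq\bar\epsilon\m I$, $\hat{\ob Q}_k\succeq\hat c\m I$, $\hat{\ob R}_k\succeq\hat d\m I$ and $\underline p\m I\preceq\oSig_{k|k-1}\preceq\bar p\m I$.\\
\textbf{C5.} $\Sig^y_k\succeq\underline y\m I$ for some real $\underline y$.\\
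\textbf{C6.} The functions $f$ and $h$ are bounded.\\
\textbf{C7.} $\Ft_k$ is invertible, with $\|\Ft_k^{-1}\|\leq\bar a$ for some $\bar a$.\\
\textbf{C8.} $\theta\doteq\bar p\bar d\bar g^2\bar c^2/\hat d<1$.

\smallskip
Theorem~2 of \cite{iukf} assumes all of \textbf{C1}--\textbf{C8}. To state our version, decrease $\hat c$ if necessary so that $\hat c<\bar p$, and set
\begin{gather*}
\rho=\sqrt{1-\hat c/\bar p},\qquad M=\frac{2}{1-\theta}\sqrt{\bar p/\underline p},\\
\bar k=\bar\sigma\bar\gamma\bar h\bar\beta/\hat r,\qquad
\bar\ell=\bar p\bar d\bar g\bar c/\hat d,\\
s=2\bar k\sqrt{n_y\bar r}+\bar\ell\sqrt{n_a\bar\epsilon}.
\end{gather*}
The noise that enters the error at time $k\geq1$ is
\begin{equation*}
\bm\xi_k\doteq\m L_k\m K_k\m v_k-\ob K_k\bm\epsilon_k,
\end{equation*}
and we put $\bm\xi_0\doteq\m e_0$.

\begin{theorem}[Stochastic stability of I-UKF]\label{thm:main}
Assume \textbf{C1}, \textbf{C4} and \textbf{C8}. Then, almost surely, for all $k\geq0$,
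\begin{equation}
\|\m e_k\|\leq M\sum_{j=0}^k\rho^{k-j}\|\bm\xi_j\|.\label{eq:path}
\end{equation}
Moreover, the following hold.\\
\textbf{(a)} The error is exponentially bounded in mean square:
\begin{equation}
\E\|\m e_k\|^2\leq2M^2\rho^{2k}\,\E\|\m e_0\|^2+\frac{2M^2s^2}{(1-\rho)^2}.\label{eq:ms}
\end{equation}
\textbf{(b)} The error is bounded in probability, uniformly in time: $\sup_k\mathbb P(\|\m e_k\|>t)\to0$ as $t\to\infty$.\\
\textbf{(c)} With probability one, $\|\m e_k\|=O(\sqrt{\log k})$, and $\sup_k\|\m e_k\|$ is finite if and only if $\sup_k\|\bm\xi_k\|$ is finite.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[The Jacobian bound]
No bound on $\Ft_k$ or $\ob U^x_k$ is assumed. The proof in \cite{iukf} bounds these matrices separately, which is what \textbf{C5}--\textbf{C7} are for. However, only their product enters \eqref{eq:i1}, and that product is $\m A_k\m L_k^{-1}$. Its first factor is controlled by \textbf{C4} through \eqref{eq:i3}, and its second by \textbf{C8}.
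\end{remark}

\begin{remark}[Role of the forward filter]
Condition \textbf{C1} serves only to bound $\m K_k$ and $\m R_k$. Thus \eqref{eq:ms} is unchanged if $\m K_{k+1}$ in \eqref{eq:i1} is replaced by any matrix of norm at most $\bar k$. The signs of the sigma-point weights play no role, and the unknown matrices may depend on the noises in any way.
\end{remark}

\subsection{Boundedness with probability one}
Besides the mean-squared bound, \cite[Theorem~2]{iukf} asserts that the error is bounded with probability one. The phrase is taken from \cite{reif} and is not defined in \cite{iukf}. If it means finiteness at each time, or boundedness in probability, then Theorem~\ref{thm:main}\textbf{(b)} proves it. Its usual meaning, however, is $\mathbb P(\sup_k\|\m e_k\|<\infty)=1$. We do not prove that statement, because it is false.

\begin{proposition}[Sharpness]\label{prop:example}
There is a scalar system with smooth $f$, $h$ and $g$ that satisfies \textbf{C1}--\textbf{C8} and for which, almost surely,
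\begin{equation*}
\limsup_{k\to\infty}\frac{|e_k|}{\sqrt{\log k}}=\frac23.
\end{equation*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

\begin{remark}[Unbounded paths in general]
The example is degenerate so that all eight conditions can be checked by hand, but the obstruction is general. Suppose that $\mathrm{Tr}(\ob K_k\ob R_k\ob K_k^T)\geq\delta>0$ for all $k\geq1$. Condition on everything generated before $\bm\epsilon_k$, including $\xh_k$. By \eqref{eq:update}, $\m e_k$ is then Gaussian with covariance $\ob K_k\ob R_k\ob K_k^T$, so one of its components has variance at least $\delta/n_x$. The conditional probability of $\|\m e_k\|\leq t$ is therefore at most $\pi_t\doteq\mathbb P(|\mathcal N(0,\delta/n_x)|\leq t)<1$. Hence $\mathbb P(\max_{1\leq k\leq N}\|\m e_k\|\leq t)\leq\pi_t^N$ for every $t$, and the error is almost surely unbounded.
\end{remark}

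\section{Summary}\label{sec:summary}
The mean-squared stability of the I-UKF follows from bounds on the two gains, the covariance identity and a geometric series. Five of the eight original conditions are not needed. The same pathwise inequality gives the correct almost sure statement, which is growth of order at most $\sqrt{\log k}$. The conditions that remain still concern matrices generated while the filters run, and deducing them from properties of $f$, $h$ and $g$ is a separate problem.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We work on the event of probability one on which the conditions hold for all $k$.

\subsection{The pathwise and mean-squared bounds}
\textbf{Gains.} By \eqref{eq:f4} and \eqref{eq:i4}, $\Sig^y_k\succeq\hat r\m I$ and $\oSig^a_k\succeq\hat d\m I$. Taking norms in \eqref{eq:f5} and \eqref{eq:i5} then gives $\|\m K_k\|\leq\bar k$ and $\|\ob K_k\|\leq\bar\ell$. Hence $\|\m I-\m L_k\|\leq\bar\ell\bar c\bar g=\theta<1$, so $\m L_k$ is invertible and
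\begin{equation}
\|\m L_k\|\leq2,\qquad\|\m L_k^{-1}\|\leq(1-\theta)^{-1}.\label{eq:L}
\end{equation}

\textbf{Products.} By \textbf{C4}, $\hat{\ob Q}_k\succeq\hat c\m I\succeq(\hat c/\bar p)\oSig_{k+1|k}$. So \eqref{eq:i3} gives
\begin{equation*}
\m A_k\oSig_{k|k-1}\m A_k^T\preceq\rho^2\,\oSig_{k+1|k}.
\end{equation*}
Let $\bm\Phi_{k,j}=\m A_{k-1}\cdots\m A_j$ for $j<k$, and $\bm\Phi_{k,k}=\m I$. Iterating the last inequality and using \textbf{C4} at both ends, we get
\begin{equation*}
\underline p\,\bm\Phi_{k,j}\bm\Phi_{k,j}^T
\preceq\bm\Phi_{k,j}\oSig_{j|j-1}\bm\Phi_{k,j}^T
\preceq\rho^{2(k-j)}\bar p\,\m I,
\end{equation*}
and therefore
\begin{equation}
\|\bm\Phi_{k,j}\|\leq\sqrt{\bar p/\underline p}\;\rho^{k-j}.\label{eq:Phi}
\end{equation}

\textbf{Error.} For $k\geq1$, \eqref{eq:update} and \eqref{eq:i2} give $\m e_k=\m L_k\m e_{k|k-1}-\ob K_k\bm\epsilon_k$. By \eqref{eq:i1} and \eqref{eq:LA}, this is
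\begin{equation}
\m e_k=\m L_k\m A_{k-1}\m L_{k-1}^{-1}\m e_{k-1}+\bm\xi_k.\label{eq:rec}
\end{equation}
When the recursion is unrolled, adjacent factors $\m L_j^{-1}\m L_j$ cancel, leaving
\begin{equation*}
\m e_k=\sum_{j=0}^k\m L_k\bm\Phi_{k,j}\m L_j^{-1}\bm\xi_j.
\end{equation*}
Together with \eqref{eq:L} and \eqref{eq:Phi}, this proves \eqref{eq:path}.

\textbf{Mean square.} For $j\geq1$,
\begin{equation}
\|\bm\xi_j\|\leq2\bar k\|\m v_j\|+\bar\ell\|\bm\epsilon_j\|.\label{eq:xi}
\end{equation}
Since $\E\|\m v_j\|^2\leq n_y\bar r$ and $\E\|\bm\epsilon_j\|^2\leq n_a\bar\epsilon$, Minkowski's inequality shows that $S_k\doteq\sum_{j=1}^k\rho^{k-j}\|\bm\xi_j\|$ satisfies $(\E S_k^2)^{1/2}\leq s/(1-\rho)$. By \eqref{eq:path}, $\|\m e_k\|^2\leq2M^2(\rho^{2k}\|\m e_0\|^2+S_k^2)$. Taking expectations proves \textbf{(a)}.

\subsection{Parts \textbf{(b)} and \textbf{(c)}}
By \eqref{eq:path} and Markov's inequality, for all $k$ and $t>0$,
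\begin{equation*}
\mathbb P(\|\m e_k\|>2Mt)\leq\mathbb P(\|\m e_0\|>t)+\frac{s^2}{(1-\rho)^2t^2},
\end{equation*}
which proves \textbf{(b)}.

Inequality \eqref{eq:path} also gives $\|\m e_k\|\leq M(1-\rho)^{-1}\max_{j\leq k}\|\bm\xi_j\|$, while \eqref{eq:L}--\eqref{eq:rec} give $\|\bm\xi_k\|\leq\|\m e_k\|+M\|\m e_{k-1}\|$. This proves the equivalence in \textbf{(c)}. Finally, each component of $\m v_k$ or $\bm\epsilon_k$ is a centered Gaussian variable with variance at most $b=\max(\bar r,\bar\epsilon)$. Its modulus exceeds $2\sqrt{b\log k}$ with probability at most $2k^{-2}$. By the Borel--Cantelli lemma and \eqref{eq:xi}, $\|\bm\xi_k\|=O(\sqrt{\log k})$ almost surely, and the same bound follows for $\|\m e_k\|$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
\subsection{The system and its filters}
Take $Q_k=0$, $R_k=2$, $\overline R_k=1$, $\kappa=1/2$, $\overline\kappa=5/2$, $g\equiv0$ and
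\begin{align*}
f(x)&=\sqrt2\sin(2\pi x/3)+\tau(x),\\
\tau(x)&=\tfrac1{8\pi}\sin(2\pi x)\cos^2(2\pi x).
\end{align*}
Let $h$ be smooth and bounded, with $|h'|\leq1$ and $h(x)=x$ on $[-2,2]$. Start from $x_0=\hat x_0=\hat{\hat x}_0=0$, $\Sigma_0=\Sigma_0^*=2/3$ and $\overline\Sigma_0=2/9$. Since $f(0)=0$, we have $x_k=0$ for all $k$.

Consider a forward step from $(z,2/3)$, for any real $z$. The sigma points are $z$ and $z\pm1$, each with weight $1/3$. On these points $\tau$ is constant, the values of $\sin(2\pi x/3)$ sum to $0$, and their squares sum to $3/2$. So the predicted mean is $\tau(z)$ and the predicted variance is $1$. The next sigma points, $\tau(z)$ and $\tau(z)\pm\sqrt{3/2}$, lie in $[-2,2]$. Hence $\Sigma^{xy}=1$, $\Sigma^y=3$ and $K=1/3$, and the updated variance is again $2/3$. Thus $\Sigma_k=\Sigma_k^*=2/3$ for all $k$, and
\begin{equation*}
\widetilde f(z,2/3,0,v)=\tfrac23\tau(z)+\tfrac13v.
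\end{equation*}

From the estimate $0$ and variance $2/9$, the I-UKF generates the point $(0,0)$ with weight $5/9$, and the points $(\pm1,0)$ and $(0,\pm3)$ with weights $1/9$. Their images are $0$, $0$, $0$ and $\pm1$, with mean $0$ and variance $2/9$. Since $g\equiv0$, the gain $\overline K_k$ vanishes. So $\hat{\hat x}_k=0$ and $\overline\Sigma_k=\overline\Sigma_{k|k-1}=2/9$ for all $k$, and
\begin{equation}
e_k=\hat x_k=\tfrac23\tau(\hat x_{k-1})+\tfrac13v_k,\qquad k\geq1.\label{eq:ex}
\end{equation}
The $v_k$ are independent $\mathcal N(0,2)$ variables, so the Gaussian tail estimate and the two Borel--Cantelli lemmas give $\limsup_k|v_k|/\sqrt{\log k}=2$ almost surely. As $\tau$ is bounded, the stated limit follows.

\subsection{Verification of \textbf{C1}--\textbf{C8}}
Let $\mu(x)=\tau(x)/x$, with $\mu(0)=1/4$, and let $\varphi(x)=|\cos(2\pi x/3)|$. The triple-angle formula gives $|\cos2\pi x|\leq3\varphi(x)$. Hence
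\begin{align*}
|\mu(x)|&\leq\tfrac14|\cos2\pi x|\leq\min\{\tfrac14,\varphi(x)\},\\
|\tau'(x)|&\leq\tfrac12|\cos2\pi x|\leq\tfrac32\varphi(x).
\end{align*}
Since $5/2<2\sqrt2\pi/3<3$, it follows that $\varphi(x)\leq|f'(x)|\leq5$. The zeros of $\mu$ and $\varphi$ form a countable set that does not contain $\hat x_0=0$. For $k\geq1$, $\hat x_k$ has a density by \eqref{eq:ex}. So, almost surely, no $\hat x_k$ lies in this set.

For the forward filter, $H_k=1$, and \eqref{eq:f1}--\eqref{eq:f5} hold with
\begin{gather*}
U^x_k=\mu(\hat x_k)/f'(\hat x_k),\qquad U^y_k=U^{xy}_k=1,\\
\hat R_k=2,\qquad\hat Q_k=1-B_k^2\Sigma_{k|k-1}.
\end{gather*}
Here $F_k\neq0$, $0<|U^x_k|\leq1$, $|B_k|\leq1/4$ and $2/3\leq\Sigma_{k|k-1}\leq1$, so that $\hat Q_k\geq15/16$. This gives \textbf{C1}--\textbf{C3} with $\bar\sigma=\bar\gamma=\bar h=\bar\beta=1$ and $\hat r=2$. Conditions \textbf{C5} and \textbf{C6} hold because $\Sigma^y_k=3$ and $f,h$ are bounded.

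For the inverse filter, $G_k=0$ and $\widetilde F_k=\frac23\tau'(0)=1/6$, which gives \textbf{C7}. The identities \eqref{eq:i1}--\eqref{eq:i5} hold with
\begin{gather*}
\overline U^x_k=4\mu(\hat x_k),\qquad\overline U^a_k=\overline U^{xa}_k=1,\\
\hat{\overline R}_k=1,\qquad\hat{\overline Q}_k=\tfrac29(1-A_k^2),
\end{gather*}
where $|A_k|\leq1/6$. This gives \textbf{C4} and \textbf{C8} with $\bar g=\bar c=\bar d=\bar\epsilon=\hat d=1$, $\hat c=1/9$ and $\underline p=\bar p=2/9$.

The standing conventions in \cite[Section~V-A]{iukf} also hold exactly: $\Sigma_k^*=\Sigma_k$, the forward gain is the same at every sigma point, and $f'$ and $h'$ are bounded on the whole line.\hfill$\square$

\end{document}
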